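\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}

\journalname{}

\begin{document}

\title{Every convex body has an affine image whose congruent copies
cover space with bounded density and pack it with polynomial density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coverings and packings by an affine image of a convex body}
\institute{}
\maketitle

\begin{abstract}
In dimension $n$, coverings by translates of a convex body may need
density of order $n \ln n$, and packings by translates may be
exponentially sparse. We show that both phenomena disappear if one
first applies a suitable, very eccentric, affine map and then allows
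rotations. Every convex body has an affine image whose congruent
copies cover space with density less than $e$. The supremum of the
packing densities of its affine images is at least $1/n$, and at least
$1/\sqrt{n}$ if the body is centrally symmetric. For centrally
symmetric bodies with a modulus of convexity of power type we
determine this supremum up to a factor depending only on the modulus:
It is the fraction which the body fills of its smallest circumscribed
cylinder. The upper bound comes from the first step of the
semidefinite programming hierarchy of de~Laat and Vallentin.
\end{abstract}

\section{Introduction}

\subsection{Packings and coverings by congruent copies}

Let $K$ be a convex body in $\R^n$, where $n \geq 2$. A
\emph{congruent copy} of $K$ is a body $c + OK$ with $c \in \R^n$ and
$O \in \SO(n)$. The \emph{packing density} $\delta(K)$ is the supremum
of the upper densities of packings by congruent copies of $K$. The
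\emph{covering density} $\theta(K)$ is the infimum of the lower
densities of coverings by such copies.

With translations alone, both problems can be very wasteful in high
dimensions. Packings of the unit ball $B^n$ have exponentially small
density~\cite{KL}, and coverings by $B^n$ have density at least a
constant times $n$~\cite{CFR}. There are convex bodies whose
translates need density of order $n \ln n$ to cover
space~\cite{OpenAI}, which matches the general upper bound of
Rogers~\cite{Rogers}.

Translative densities do not change under affine maps, but $\delta$
and $\theta$ do. We ask how much of the waste is forced by the affine
type of the body. So we study
\[
\delta_\aff(K) = \sup_{A \in \mathrm{GL}(n)} \delta(AK)
\quad \text{and} \quad
\theta_\aff(K) = \inf_{A \in \mathrm{GL}(n)} \theta(AK).
\]

De Laat and Vallentin~\cite{LV} treat packings of bodies of several
sizes and packings of congruent copies of one body as two examples for
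their hierarchy. Our starting point is that the second problem in
dimension $n$ contains the first in dimension $n-1$, with any number
of sizes. The reason is that one eccentric body casts shadows of many
different sizes.

\subsection{Constructions for arbitrary convex bodies}

\begin{definition}
A matrix $A \in \mathrm{GL}(n)$ with singular values $a_1 \leq \dots
\leq a_n$ is \emph{$\rho$-steep} if $a_{k+1} \geq \rho a_k$ for all
$k < n$.
\end{definition}

By John's theorem every convex body has an affine image between $B^n$
and $nB^n$. In this position every sufficiently steep matrix gives a
thin covering.

\begin{theorem}
\label{thm:cover}
Every convex body $K$ satisfies $\theta_\aff(K) < e$. More precisely,
let $B^n \subseteq K \subseteq nB^n$ and $0 < \eps \leq 1/2$. If $A$
is $\rho$-steep with $\ln \rho \geq 35\,\eps^{-1} \ln^2(n/\eps)$, then
\[
\theta(AK) \leq (1 + 4\eps)\Big(1 + \frac{1}{n-1}\Big)^{n-1}
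\quad \text{and} \quad
\theta(AB^n) \leq (1 + 4\eps)\sqrt{\pi e/2}.
\]
\end{theorem}

In particular, in every dimension there is an ellipsoid whose
congruent copies cover space with density less than $2.07$.

For packings we need one more notion. Given a unit vector $w$, let
$K|w^\perp$ be the orthogonal projection of $K$ onto $w^\perp$, which
we call a \emph{shadow}. Let $\ell_K(w)$ be the length of a longest
chord of $K$ parallel to $w$. Set
\[
\beta(K, w) = \frac{\vol K}{\ell_K(w) \vol(K|w^\perp)}
\quad \text{and} \quad
\beta(K) = \max_w \beta(K, w).
\]
The denominator is the volume of the smallest cylinder, possibly
oblique, which contains $K$ and has generators parallel to $w$. The
number $\beta(K,w)$ is continuous in $w$. It does not change when an
affine map is applied to both the body and the direction, so
$\beta(K)$ is an affine invariant.

\begin{theorem}
\label{thm:pack}
Every convex body $K$ in $\R^n$ satisfies
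\[
\delta_\aff(K) \geq \beta(K) \geq 1/n.
\]
If $K$ is centrally symmetric, then $\beta(K) \geq 1/\sqrt{n}$.
\end{theorem}

\subsection{Upper bounds for uniformly convex bodies}
\label{ssec:upper}

The inequality $\delta_\aff(K) \geq \beta(K)$ cannot be reversed in
general. A simplex has $\beta = 1/n$, and some simplices tile
space. For uniformly convex bodies it can be reversed up to a constant.

\begin{definition}
Let $K = -K$ be a convex body with norm $\|\cdot\|$, and let
$\gamma, q \geq 2$. We call $K$ \emph{$(\gamma,q)$-convex} if
\[
\Big\|\frac{x+y}{2}\Big\| \leq 1 - \Big(\frac{\|x-y\|}{\gamma}\Big)^q
\quad \text{for all } x, y \in K.
\]
\end{definition}

This property is invariant under invertible linear maps. For
$1 < p < \infty$ it holds for the unit balls of all finite-dimensional
subspaces of $L_p$ and of the Schatten class $S_p$, with
$q = \max\{2,p\}$ and with $\gamma$ depending only on $p$;
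see~\cite{BCL}.

For a compact set $C \subseteq \R^n$ let $G = G(K,C)$ be the graph
with vertex set $C \times \SO(n)$. A vertex $(c,O)$ stands for the
body $X = c + OK$, and distinct vertices are adjacent if the interiors
of their bodies meet. The vertices whose bodies contain a given point
in their interior form an open clique, so $G$ is a compact topological
packing graph in the sense of~\cite{LV}. We use the following fact
about the steps $\las_t(G)$ of the hierarchy from~\cite[Sections~1.4
and~5.1]{LV}. If $F$ is a continuous positive definite kernel on the
vertex set with
\begin{equation}
\label{eq:theta}
\begin{aligned}
F(X,X) &\leq a - 1 && \text{for all } X,\\
F(X,Y) &\leq -1 && \text{for distinct nonadjacent } X, Y,
\end{aligned}
\end{equation}
then the independence number satisfies $\alpha(G) \leq \las_t(G) \leq
\las_1(G) \leq a$ for all $t$.

\begin{theorem}
\label{thm:upper}
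Let $K \subseteq RB^n$ be $(\gamma,q)$-convex and let $C \subseteq
\R^n$ be compact. Then
\[
\las_1(G(K,C)) \leq 90\,(10q\gamma)^q\, \beta(K)\,
\frac{\vol(C + 2RB^n)}{\vol K}.
\]
\end{theorem}

\begin{corollary}
\label{cor:sharp}
Every $(\gamma,q)$-convex body $K$ in $\R^n$ satisfies
\[
\beta(K) \leq \delta_\aff(K) \leq 90\,(10q\gamma)^q \beta(K)
\quad \text{and} \quad
n^{-1/2} \leq \beta(K) \leq \frac{\gamma}{2}\, n^{-1/q}.
\]
\end{corollary}

So the infimum of $\delta_\aff$ over all centrally symmetric bodies
has order exactly $n^{-1/2}$. Every $(\gamma,2)$-convex body with
$\gamma$ bounded attains this order. Moreover, for suitable affine
images of a $(\gamma,q)$-convex body, the density bound from the first
step of the hierarchy is correct up to a factor independent of the
dimension.

The affine map cannot be omitted. Call $K$ \emph{isotropic} if the
covariance matrix of the uniform distribution on $K$ is a multiple of
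the identity. The usual unit balls of $\ell_p^n$ are examples.

\begin{theorem}
\label{thm:isotropic}
There is a constant $\eta = \eta(\gamma,q) > 0$ such that every
isotropic $(\gamma,q)$-convex body $K$ in $\R^n$ satisfies
$\delta(K) \leq 4(1+\eta)^{-n}$.
\end{theorem}

Our results leave a gap for bodies without central symmetry. We only
know that the infimum of $\delta_\aff$ over all convex bodies lies
between $1/n$ and a constant times $n^{-1/2}$. The constructions also
say nothing about a body in a prescribed position, such as the regular
simplex. The steepness we use for packings is doubly exponential
in~$n$.

\subsection{Constructions and bounds in the literature}

The only earlier general bounds for $\delta_\aff$ and $\theta_\aff$
known to us are those inherited from translative arrangements:

\medskip
\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\bf Quantity & \bf Bodies & \bf From translates & \bf This paper\\
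\midrule
$\theta_\aff$ & all & $\leq (1+o(1))\, n \ln n$ \cite{Rogers} & $< e$\\
$\theta_\aff$ & ellipsoids & $O(n \ln n)$ & $< 2.07$\\
$\delta_\aff$ & all & $\geq 4^{-n+o(n)}$ & $\geq 1/n$\\
$\delta_\aff$ & centrally symmetric & $\geq 2^{-n+o(n)}$ & $\geq 1/\sqrt{n}$\\
\bottomrule
\end{tabular}
\end{center}
\medskip

The two translative packing bounds follow from saturation. The known
improvements are polynomial in $n$, as in Klartag's bound
$cn^2 2^{-n}$ for ellipsoids~\cite{Klartag}.

The idea of arranging noncongruent affine copies of a body and then
making them congruent by one affine map is due to A.~Bezdek and
W.~Kuperberg~\cite{BK}. In $\R^3$ they found an ellipsoid which packs
more densely than the ball, and an elliptical cylinder of packing
density above $0.99$. Further ellipsoid packings were given by
Wills~\cite{Wills}, Sch\"urmann~\cite{Schurmann}, and Donev,
Stillinger, Chaikin, and Torquato~\cite{DSCT}; see also the
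survey~\cite{BKsurvey}. The closest predecessor of
Theorem~\ref{thm:cover} is due to G.~Fejes T\'oth and
W.~Kuperberg~\cite{FTK}. They showed that for $n \geq 3$ every
strictly convex body has an affine image whose congruent copies cover
more thinly than any lattice covering by that body.

Filling space with bodies of rapidly decreasing sizes is classical,
and random translates were used for coverings by
Rogers~\cite{Rogers}. Two-point bounds for congruent copies were
introduced by Oliveira and Vallentin~\cite{OV}, who computed them
numerically in the plane. For the standard results from convex
geometry used below we refer to Schneider~\cite{Schneider}.

\section{Chords and shadows}

From now on $d = n - 1$. Fix a convex body $K$ and a unit vector $w$,
and write $P = K|w^\perp$. For $z \in P$ let $\ell(z)$ be the length
of the chord $K \cap (z + \R w)$. The function $\ell$ is concave, its
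maximum is $\ell_K(w)$, and its integral is $\vol K$.

\begin{lemma}
\label{lem:beta}
We have $\beta(K,w) \geq 1/n$. If $K = -K$, then
$\beta(K) \geq 1/\sqrt{n}$.
\end{lemma}

\begin{proof}
The region under the graph of $\ell$ contains a cone with base $P$ and
height $\ell_K(w)$. This gives the first claim.

For the second claim we may assume that $B^n$ is the ellipsoid of
largest volume in $K$. By John's theorem there is a random unit vector
$u$, taking values in the boundary of $K$, with
$\E\, (u \cdot \nu)^2 = 1/n$ for every unit vector $\nu$. By symmetry
a longest chord in a given direction passes through the origin, so
$\ell_K(u) = 2$. Since $B^n \subseteq K$, the surface area of $K$ is
at most $n \vol K$. Cauchy's projection formula, with $\nu$ the outer
normal, gives
\[
\E\, \ell_K(u) \vol(K|u^\perp)
= \int_{\partial K} \E\, |u \cdot \nu|
\leq \frac{1}{\sqrt{n}}\, n \vol K.
\]
So $\beta(K,u) \geq 1/\sqrt{n}$ for some value of $u$. \qed
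\end{proof}

The translates of $K$ by the integer multiples of $tw$ cover the
infinite cylinder over the convex set
$Q_t = \{z \in P : \ell(z) \geq t\}$. For a good choice of $t$ they
do so with bounded density.

\begin{lemma}
\label{lem:base}
Let $t$ maximize $t \vol Q_t$. Then
\[
\vol K \leq (1 + 1/d)^d\; t \vol Q_t.
\]
For $K = B^n$ the factor $(1+1/d)^d$ can be replaced by
$\sqrt{\pi e/2}$. If $B^n \subseteq K$, then $Q_t$ contains a
$d$-dimensional ball of radius $1/(3n^3)$.
\end{lemma}

\begin{proof}
By the Brunn--Minkowski inequality the function
$f(s) = (\vol Q_s)^{1/d}$ is concave on $[0, \ell_K(w)]$. By the
choice of $t$ it lies below the function $f(t)(t/s)^{1/d}$ and touches
it at $s = t$. Being concave, $f$ therefore lies below the tangent at
this point:
\[
f(s) \leq f(t)\Big(1 + \frac{1}{d} - \frac{s}{td}\Big).
\]
Hence
\[
\vol K = \int_0^{\ell_K(w)} f(s)^d \, \mathrm{d}s
\leq f(t)^d\, \frac{td}{d+1} \Big(1 + \frac{1}{d}\Big)^{d+1}
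= \Big(1 + \frac{1}{d}\Big)^d\, t \vol Q_t.
\]

Let $K = B^n$ and put
$W_n = \vol B^n/(2 \vol B^d) = \int_0^{\pi/2} \cos^n x \, \mathrm{d}x$.
Then $W_n^2 \leq W_n W_{n-1} = \pi/(2n)$. For $s = 2/\sqrt{n}$ the set
$Q_s$ is a ball of radius $\sqrt{1 - 1/n}$, so
\[
\frac{\vol B^n}{s \vol Q_s} = W_n \sqrt{n}\, (1 + 1/d)^{d/2}
\leq \sqrt{\pi e/2}.
\]

Finally let $B^n \subseteq K$. The first claim and
Lemma~\ref{lem:beta} give
\[
\vol Q_t \geq \frac{\vol K}{e\, \ell_K(w)} \geq \frac{\vol P}{en}.
\]
Fix a direction in $w^\perp$ and let $S$ be the largest $(d-1)$-volume
of a section of $P$ orthogonal to it. The width of $P$ in this
direction is at least $2$, so $P$ contains a double cone showing
$\vol P \geq 2S/d$. The width of $Q_t$ in this direction is at least
$\vol Q_t / S \geq 2/(end)$. By John's theorem $Q_t$ contains an
ellipsoid whose $d$-fold enlargement contains $Q_t$. All semiaxes of
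this ellipsoid are at least $1/(end^2) \geq 1/(3n^3)$. \qed
\end{proof}

\section{Arrangements with bodies of many sizes}

Let $0 < \eps \leq 1/2$ and $\eta = \eps/n$. We call a sequence of
convex bodies $P_1, \ldots, P_N$ in $\R^d$ \emph{$\eps$-nested} if
each of them contains the origin and
\[
P_{k+1} - P_{k+1} \subseteq \eta P_k \quad \text{for } 1 \leq k < N.
\]
In this case $P_k \subseteq \eta P_l$ and $-P_k \subseteq \eta P_l$
whenever $l < k$.

We construct periodic arrangements at random on a torus
$\R^d/\Lambda$. The lattice $\Lambda$ is always taken so sparse that
all sets $P_k - P_l$ embed into the torus.

\begin{lemma}
\label{lem:multicover}
If $P_1, \ldots, P_N$ is $\eps$-nested and
$N - 1 \geq 6\eps^{-1} \ln(n/\eps)$, then $\R^d$ has a periodic
covering by translates of these bodies with density at most
$1 + 4\eps$.
\end{lemma}

\begin{proof}
There is a periodic covering by translates of $P_N$ with density at
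most $7n^2$. For $d \geq 3$ this follows from the bound
$d \ln d + d \ln\ln d + 5d$ of Rogers~\cite{Rogers}. For $d = 2$ one
can use a largest inscribed parallelogram, and $d = 1$ is trivial. Let
$\Lambda$ be a sparse lattice of periods of this covering. For $k < N$
place translates of $P_k$ at the points of independent Poisson
processes on the torus with intensities $\eps/\vol P_k$.

We discard a translate $x + P_k$, where $1 \leq k \leq N$, if
$x \in y + (1-\eta)P_l$ for some $l < k$ and some point $y$ of the
$l$-th process. In this case $x + P_k \subseteq y + P_l$. By induction
on $k$ every discarded translate lies in a remaining one, so the
remaining translates still cover.

A given translate of $P_k$ remains with probability $e^{-(k-1)\eps'}$,
where
\[
\eps' = \eps(1-\eta)^d \geq \eps(1-\eps) \geq \eps/2.
\]
Using $1/(1 - e^{-x}) \leq 1 + 1/x$ we see that the expected density
is at most
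\[
\frac{\eps}{1 - e^{-\eps'}} + 7n^2 e^{-(N-1)\eps/2}
\leq \eps + \frac{1}{1-\eps} + \frac{7\eps^3}{n} \leq 1 + 4\eps.
\]
Some outcome has at most this density. \qed
\end{proof}

\begin{lemma}
\label{lem:multipack}
If $P_1, \ldots, P_N$ is $\eps$-nested and
$N \geq 4^d \eps^{-1} \ln(1/\eps)$, then $\R^d$ has a periodic packing
by translates of these bodies with density at least $1 - 3\eps$.
\end{lemma}

\begin{proof}
Let $\lambda = 4^{-d}\eps$. For each $k \leq N$ place translates of
$P_k$ at the points of a Poisson process with intensity
$\lambda/\vol P_k$, independently for different $k$. Keep a translate
of $P_k$ if it meets no other placed translate of a body $P_l$ with
$l \leq k$. The kept translates form a packing.

For $l < k$ we have $\vol(P_l - P_k) \leq (1+\eta)^d \vol P_l \leq
e^\eps \vol P_l$. By the Rogers--Shephard inequality
$\vol(P_k - P_k) \leq 4^d \vol P_k$. So the expected density is at
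least
\[
\sum_{k=1}^N \lambda \exp\big({-\eps} - (k-1)\lambda e^\eps\big)
\geq e^{-2\eps}\big(1 - e^{-N\lambda}\big)
\geq e^{-2\eps}(1 - \eps) \geq 1 - 3\eps.
\]
Some outcome has at least this density. \qed
\end{proof}

\section{From many sizes to one shape; Proofs of
Theorems~\ref{thm:cover} and~\ref{thm:pack}}

\subsection{Shadows of a steep body}

Let $A = \diag(a_1, \ldots, a_n)$ with $a_1 > 0$ and
$a_{k+1} \geq \rho a_k$. Let $e_1, \ldots, e_n$ be the standard basis,
and call the direction $e_n$ \emph{vertical}. Let
$\Pi \colon \R^n \to \R^d$ delete the last coordinate, and put
$\Phi = \diag(a_1^{-1}, \ldots, a_d^{-1}, 1)$.

We use the converse of Cauchy's interlacing theorem, due to Fan and
Pall~\cite{FanPall}: If $\lambda_1 \leq \mu_1 \leq \lambda_2 \leq
\dots \leq \mu_d \leq \lambda_n$, then there is a real symmetric
matrix with eigenvalues $\lambda_1, \ldots, \lambda_n$ whose leading
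$d \times d$ block is $\diag(\mu_1, \ldots, \mu_d)$.

\begin{lemma}
\label{lem:shadows}
For every $r \in [1, \rho]$ there are $O_r \in \SO(n)$ and a
$d \times n$ matrix $U_r$ with orthonormal rows such that
\[
\Pi \Phi O_r A = r U_r.
\]
If the unit vector $w_r$ spans the kernel of $U_r$, then $e_1$ has
distance at most $1/r$ from the line $\R w_r$.
\end{lemma}

\begin{proof}
The numbers $r^2 a_1^2, \ldots, r^2 a_d^2$ interlace the numbers
$a_1^2, \ldots, a_n^2$. So there is an orthogonal matrix $O_r$ with
\[
\Pi O_r A^2 O_r^{\sf T} \Pi^{\sf T} = r^2 \diag(a_1^2, \ldots, a_d^2).
\]
Changing the sign of its last row if necessary, we have
$\det O_r = 1$. The displayed equation says that
$U_r = r^{-1} \Pi \Phi O_r A$ satisfies $U_r U_r^{\sf T} = I$. The
distance from $e_1$ to $\R w_r$ equals $|U_r e_1|$. This is at most
$1/r$, because $|Ae_1| = a_1$ and $\Pi\Phi$ has operator norm
$1/a_1$. \qed
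\end{proof}

\subsection{Columns}

Let $B^n \subseteq K \subseteq nB^n$ and put $K_r = \Phi O_r A K$. The
map $\Phi O_r A$ sends $w_r$ to a vertical vector, and $U_r$ maps
$w_r^\perp$ isometrically onto $\R^d$. We form two kinds of
\emph{columns}, each consisting of equally spaced vertical translates
of $K_r$.

\begin{itemize}
\item[---] In a \emph{packing column} the spacing is the length of a
longest vertical chord of $K_r$. Put $Z_r = U_r K$. The bodies of the
column have disjoint interiors and lie in the cylinder
$rZ_r \times \R$. Their volume per unit height is
$\beta(K, w_r) \vol(rZ_r)$.
\item[---] In a \emph{covering column} the step is the image of
$tw_r$, where $t$ and $Q_t$ come from Lemma~\ref{lem:base} for the
direction $w_r$. Put $Z_r = U_r Q_t$. The bodies of the column cover
$rZ_r \times \R$. Their volume per unit height is at most
$\kappa \vol(rZ_r)$, where $\kappa = (1+1/d)^d$, or
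$\kappa = \sqrt{\pi e/2}$ if $K = B^n$.
\end{itemize}

In both cases $Z_r$ lies in $nB^d$ and contains a ball of radius
$1/(3n^3)$. Let $z_r$ be the center of this ball. Set
$M = (n/\eps)^5$, which is at least $6n^5/\eps$. Given $N$ and
$r_N \geq 1$ with $M^{N-1} r_N \leq \rho$, define
\[
r_k = M^{N-k} r_N \quad \text{and} \quad
P_k = r_k (Z_{r_k} - z_{r_k}) \quad \text{for } 1 \leq k \leq N.
\]
This sequence is $\eps$-nested, since
\[
P_{k+1} - P_{k+1} \subseteq 2n\, r_{k+1} B^d
\subseteq \frac{\eps}{n} \cdot \frac{r_k}{3n^3}\, B^d
\subseteq \frac{\eps}{n}\, P_k.
\]

Given a periodic arrangement of translates of $P_1, \ldots, P_N$ in
$\R^d$, we erect the corresponding column over each translate and then
apply $\Phi^{-1}$. Every body becomes a translate of some $O_{r_k}AK$,
which is a congruent copy of $AK$. The arrangement is a finite union
of lattice arrangements, so it has a density, and $\Phi^{-1}$ does not
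change this density.

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:cover}]
The hypothesis on $K$ is invariant under orthogonal maps, so by the
singular value decomposition we may assume that $A$ is diagonal as
above. Take $r_N = 1$ and
\[
N - 1 = \lceil 6\eps^{-1} \ln(n/\eps) \rceil \leq 7\eps^{-1}\ln(n/\eps).
\]
Then $M^{N-1} \leq \rho$. Covering columns over the covering from
Lemma~\ref{lem:multicover} cover $\R^n$ with density at most
$(1+4\eps)\kappa$. This proves the two displayed inequalities. By
John's theorem, and by letting $\eps$ tend to $0$, every convex body
satisfies $\theta_\aff(K) \leq (1+1/d)^d < e$. \qed
\end{proof}
\end{theopargself}

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:pack}]
We may assume that $B^n \subseteq K \subseteq nB^n$ and, after a
rotation, that $\beta(K) = \beta(K, e_1)$. Fix $\eps \leq 1/3$ and
take $N$ as in Lemma~\ref{lem:multipack}. By continuity we can choose
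$r_N \geq 1$ such that $\beta(K,w) \geq (1-\eps)\beta(K)$ whenever
$e_1$ has distance at most $1/r_N$ from $\R w$. Let $A$ be diagonal
and $\rho$-steep with $\rho = M^{N-1} r_N$.

Packing columns over the packing from Lemma~\ref{lem:multipack} form a
packing of $\R^n$. By Lemma~\ref{lem:shadows} its density is at least
$(1-3\eps)(1-\eps)\beta(K)$. So $\delta_\aff(K) \geq \beta(K)$, and
Lemma~\ref{lem:beta} completes the proof. \qed
\end{proof}
\end{theopargself}

\begin{remark}
Both proofs work for every larger value of $\rho$. So one affine image
of $K$ admits the thin covering and the dense packing at the same
time.
\end{remark}

\section{A two-point bound; Proof of Theorem~\ref{thm:upper}}

In this section $K$ is $(\gamma,q)$-convex. For a copy $X = c_X + OK$
we write $\|\cdot\|_X$ for the norm with unit ball $X - c_X$. For
$0 < u < 1$ we write $X^u = c_X + (1-u)OK$.

\subsection{Intersections of shifted bodies}

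Applying the definition of $(\gamma,q)$-convexity to midpoints shows
the following for every convex set $L \subseteq X$:
\begin{equation}
\label{eq:cap}
\|x - c_X\|_X \geq 1 - T \text{ for all } x \in L
\quad \Longrightarrow \quad
L - L \subseteq \gamma T^{1/q} (X - c_X).
\end{equation}
So if two bodies of a packing are pushed slightly into each other,
their intersection is small. The next lemma says that it then loses
volume much faster under shrinking than the bodies themselves do.

\begin{lemma}
\label{lem:lens}
Let $X$ and $Y$ be copies of $K$ with disjoint interiors, and let
$\|p\|_X \leq T$ and $\|p\|_Y \leq T$. For $0 < u' < u < 1$ we have
\[
\vol\big(X^u \cap (Y^u + p)\big) \leq
\exp\Big({-\frac{2n(u - u')}{\gamma T^{1/q}}}\Big)
\vol\big(X^{u'} \cap (Y^{u'} + p)\big).
\]
\end{lemma}

\begin{proof}
Call the two intersections $L$ and $L'$, and assume that $L$ is not
empty. If $x \in L'$, then $x - p$ lies in the interior of $Y$ and
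hence not in the interior of $X$. So $\|x - c_X\|_X \geq 1 - T$. In
the same way $\|x - p - c_Y\|_Y \geq 1 - T$. By~\eqref{eq:cap} all
vectors in $L' - L'$ have length at most $\gamma T^{1/q}$ in both
norms. With $\sigma = (u-u')/(\gamma T^{1/q})$ this gives
\[
L + \sigma(L' - L') \subseteq L'.
\]
The Brunn--Minkowski inequality yields
$(\vol L)^{1/n} \leq (1 - 2\sigma)(\vol L')^{1/n}$. \qed
\end{proof}

\subsection{Positive definite kernels}

Let $v$ be a centered, rotation invariant Gaussian vector in $\R^n$,
scaled so that $\E \|v\|_K = 1/6$. The variable $s_X = \|v\|_X$ has
the same distribution for every copy $X$. Put $\omega_X = s_X$ if
$s_X \leq 1$, put $\omega_X = 0$ otherwise, and let
$m = \E\, \omega_X$.

We first bound $m$ from below. Let $b$ be the Lipschitz constant of
$s_X$ as a function of a standard Gaussian vector. Then $s_X$
dominates the absolute value of a linear functional of Euclidean norm
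$b$, so $\E\, s_X \geq b\sqrt{2/\pi}$. By the Gaussian Poincar\'e
inequality the variance of $s_X$ is at most $b^2$. Hence
$\E\, s_X^2 \leq 3(\E\, s_X)^2$, and
\begin{equation}
\label{eq:m}
m \geq \E(s_X - s_X^2) \geq 1/12.
\end{equation}

For $0 < u < 1$ and $0 < T \leq 1$ define a kernel on the vertex set
of $G(K,C)$ by
\[
N_{u,T}(X,Y) = \E\Big[\omega_X \omega_Y \int_{-T}^T
\Big(1 - \frac{|t|}{T}\Big) \vol\big(X^u \cap (Y^u + tv)\big)
\, \mathrm{d}t\Big].
\]
Its values lie between $0$ and $\vol K$. It is continuous by dominated
convergence, because the event $s_X = 1$ has probability zero. Set
\[
D_{u,T} = 2N_{u,T/2} - N_{u,T} \quad \text{and} \quad C' = C + 2RB^n.
\]

\begin{lemma}
\label{lem:psd}
The kernels $D_{u,T}$ and $N_{u,T} - c_{u,T}$ are positive definite,
where
\[
c_{u,T} = T m^2 (1-u)^{2n} (\vol K)^2 / \vol C'.
\]
\end{lemma}

\begin{proof}
We work in the Hilbert space of functions of $(v,x)$ with inner
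product $\langle f, g \rangle = \E \int fg \, \mathrm{d}x$. For an
interval $I$ put
\[
\phi_X^I(v,x) = T^{-1/2}\, \omega_X \int_I 1_{X^u}(x - tv) \, \mathrm{d}t.
\]
Write $\phi_X$, $\phi'_X$, and $\phi''_X$ for the functions belonging
to $[0,T]$, $[0,T/2]$, and $[T/2,T]$. Then
$\phi_X = \phi'_X + \phi''_X$ and
\[
\langle \phi_X, \phi_Y \rangle = N_{u,T}(X,Y), \qquad
\langle \phi'_X, \phi'_Y \rangle = \langle \phi''_X, \phi''_Y \rangle
= \tfrac{1}{2} N_{u,T/2}(X,Y).
\]
It follows that
$D_{u,T}(X,Y) = \langle \phi'_X - \phi''_X, \phi'_Y - \phi''_Y\rangle$,
which is positive definite.

If $\phi_X(v,x) \neq 0$, then $\|x - c_X\|_X \leq 2$ and so
$x \in C'$. Hence the inner product of $\phi_X$ with the unit vector
$1_{C'}/\sqrt{\vol C'}$ equals $\sqrt{c_{u,T}}$ for every $X$. So
$N_{u,T} - c_{u,T}$ is the Gram kernel of the components of the
$\phi_X$ orthogonal to this unit vector. \qed
\end{proof}

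\begin{lemma}
\label{lem:diagonal}
Both $N_{u,T}(X,X)$ and $D_{u,T}(X,X)$ are at most
$4m\, \beta(K) \vol K$.
\end{lemma}

\begin{proof}
Let $w = v/|v|$ and $P = X|w^\perp$, and let $\ell$ be the chord
function of $X$ in direction $w$. The function
\[
g(\tau) = \vol\big(X \cap (X + \tau w)\big)
= \int_P \max\{\ell(z) - |\tau|, 0\} \, \mathrm{d}z
\]
is even, and it is log-concave by the Brunn--Minkowski inequality. Its
right derivative at $0$ is $-\vol P$. So
$g(\tau) \leq \vol K \cdot \exp(-|\tau| \vol P/\vol K)$. Since
$\ell_X(w) = 2|v|/s_X$, we obtain
\[
\int_\R \vol\big(X \cap (X + tv)\big) \, \mathrm{d}t
\leq \frac{2 (\vol K)^2}{|v| \vol P}
= \frac{4 \beta(X,w) \vol K}{s_X}
\leq \frac{4 \beta(K) \vol K}{s_X}.
\]
In both kernels the volume $\vol(X^u \cap (X^u + tv))$ is integrated
against a function of $t$ which is at most $1$. The claim follows
because $\E[\omega_X^2/s_X] = m$. \qed
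\end{proof}

\subsection{A feasible solution}

\begin{theopargself}
\begin{proof}[of Theorem~\ref{thm:upper}]
For $k \geq 0$ put
\[
T_k = 2^{-k} (10q\gamma)^{-q} \quad \text{and} \quad
u_k = \frac{\ln 8}{2n} \sum_{j \geq k} \gamma T_j^{1/q}.
\]
We have $\gamma T_j^{1/q} = 2^{-j/q}/(10q)$ and
$\sum_{j \geq 0} 2^{-j/q} \leq 2q$. So $nu_0 \leq (\ln 8)/10$, and
\begin{equation}
\label{eq:u0}
(1 - u_0)^{2n} \geq (1 - nu_0)^2 \geq 5/8.
\end{equation}
Consider the uniformly convergent series
\[
H = \sum_{k \geq 0} 4^{-k}
\Big(N_{u_k,T_k} - \frac{1}{8} N_{u_{k+1},T_k}\Big).
\]
Suppose $X$ and $Y$ have disjoint interiors. If
$\omega_X \omega_Y \neq 0$ and $|t| \leq T_k$, then
Lemma~\ref{lem:lens} applies with $p = tv$, $T = T_k$, $u = u_k$, and
$u' = u_{k+1}$. The exponential factor there equals $1/8$. So every
term of the series is nonpositive at $(X,Y)$, and $H(X,Y) \leq 0$.

On the other hand, regrouping the terms gives
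\[
H = N_{u_0,T_0} + \frac{1}{8} \sum_{k \geq 0} 4^{-k} D_{u_{k+1},T_k}.
\]
Let $c = c_{u_0,T_0}$. By Lemma~\ref{lem:psd} the kernel $H - c$ is
positive definite. By Lemma~\ref{lem:diagonal} we have
$H(X,X) \leq \frac{14}{3} m \beta(K) \vol K$. Hence $F = H/c - 1$ is
positive definite and satisfies~\eqref{eq:theta} with
\[
a = \frac{14\, \beta(K)}{3\, m\, (1-u_0)^{2n}\, T_0} \cdot
\frac{\vol C'}{\vol K}
\leq 90\,(10q\gamma)^q \beta(K)\, \frac{\vol C'}{\vol K},
\]
where we used~\eqref{eq:m} and~\eqref{eq:u0}. \qed
\end{proof}
\end{theopargself}

\begin{theopargself}
\begin{proof}[of Corollary~\ref{cor:sharp}]
Taking large cubes for $C$ in Theorem~\ref{thm:upper} gives
$\delta(K) \leq 90(10q\gamma)^q\beta(K)$. The hypothesis and the right
hand side are invariant under invertible linear maps, so the same
bound holds for $\delta_\aff(K)$. The two lower bounds are contained
in Theorem~\ref{thm:pack}.

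It remains to bound $\beta(K,w)$ from above. Let $z$ be uniformly
distributed in $P = K|w^\perp$, and let $1 - T$ be its norm with
respect to the unit ball $P$. Then $\E\, T = 1/n$. All points of the
chord over $z$ have norm at least $1 - T$. By~\eqref{eq:cap} this
chord has length at most $\gamma T^{1/q}$ in the norm of $K$, whereas
a longest chord has length $2$. Jensen's inequality gives
$\beta(K,w) \leq \frac{\gamma}{2}\, \E\, T^{1/q} \leq
\frac{\gamma}{2}\, n^{-1/q}$. \qed
\end{proof}
\end{theopargself}

\section{Isotropic bodies; Proof of Theorem~\ref{thm:isotropic}}

Scale $K$ to have volume $1$. By the solution of the slicing problem
due to Klartag and Lehec~\cite{KlartagLehec} there is an absolute
constant $L$ with $\int_K |x|^2 \, \mathrm{d}x \leq L^2 n$. Put
$R = L\sqrt{2n}$. By Markov's inequality $K' = K \cap RB^n$ has volume
at least $1/2$. There is also an absolute constant $b \geq 1$ with
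$2\vol(5RB^n) \leq b^n$. Define $\eta \in (0,1/2)$ by
\[
2\gamma (2\eta)^{1/q} = 1/(4b).
\]

Let the bodies $X_i = c_i + O_i K$ form a packing, and put
$Y_i = c_i + (1+\eta) O_i K'$. We show that a large part of $Y_i$
belongs to no other $Y_j$.

If $Y_j$ meets $Y_i$, then $c_j + O_j K' \subseteq c_i + 5RB^n$. These
sets have disjoint interiors, so for fixed $i$ there are at most $b^n$
such indices $j$.

Now fix $i \neq j$. Take a nonzero linear functional $f$ with
$\max_{X_i} f \leq \min_{X_j} f$. Let $h_i$ and $h_j$ be the maxima of
$f$ on $O_i K$ and $O_j K$. By symmetry we may assume $h_j \leq h_i$.
Every $x \in Y_j$ satisfies
\[
f(x) \geq f(c_j) - (1+\eta)h_j \geq f(c_i) + h_i - \eta h_j
\geq f(c_i) + (1-\eta) h_i,
\]
and so $\|x - c_i\|_{X_i} \geq 1 - \eta$. Shrink $Y_i \cap Y_j$
towards $c_i$ by the factor $1 + \eta$. The result is a convex subset
of $X_i$ to which~\eqref{eq:cap} applies with $T = 2\eta$. Hence
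$Y_i \cap Y_j$ lies in a translate of $2\gamma(2\eta)^{1/q} O_i K$,
and its volume is at most $(4b)^{-n}$.

So the part of $Y_i$ which lies in no other $Y_j$ has volume at least
\[
\tfrac{1}{2}(1+\eta)^n - 4^{-n} \geq \tfrac{1}{4}(1+\eta)^n.
\]
These parts are pairwise disjoint, and the $i$-th one lies within
distance $2R$ of $c_i$. Therefore the packing has density at most
$4(1+\eta)^{-n}$. \qed

\end{document}
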